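# Coordinate Selection without Spectral Slack

Claude

*Autonomous unpublished manuscript*

### Derivative Data and Minimax Regret

**Abstract**

How close to a risk-optimal state record can one come from $n$ evaluations of a policy response and its derivatives? The oracle inequality of Xon (2026) contains a spectral slack that does not shrink with $n$ and a first-stage error with no stated rate. I remove the slack and find the minimax regret. Suppose the state distribution is known and the target is bounded. Suppose each admissible $D$-dimensional record has a regular density, a conditional mean with $s$ bounded derivatives, and bounded unbiased scores for the derivatives of order $r\le s$. For a class with log covering number of order $t\le n/6$, a multiscale rule has regret of order
$$\sqrt{t/n}+(t/n^2)^{2s/\{D+4(s-r)\}}.$$
It needs no spectral gap. A lower bound of the same order holds for a worst-case class. Each observed derivative order thus extends root-$n$ selection by four record coordinates. When $r=s$ and no coordinates are supplied, adaptive evaluation can improve the second term by at most a logarithmic factor in the worst case.

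JEL Codes: C14, C52, C63

Keywords: state representation, dimension reduction, derivative data, oracle inequality, minimax regret

## 1. Introduction

A model that cannot carry the full state must decide what to record. If the record will be used to predict policy responses, a good choice leaves little response variation among states that share it. Responses are costly to compute, so one batch of evaluations, often with derivatives, must serve to compare every candidate.

Xon (2026) adds coordinates to a supplied record by minimizing an estimated Poincaré certificate on the record's fibers. Theorem 5 of that paper states that, with probability at least $1-\alpha$,
$$\mathfrak R(\widehat b)-\mathfrak R^\star\le \sqrt{\{\mathfrak R^\star-\Gamma(b^\star)\}\mathfrak D(b^\star)}+2\rho_n+2a_n(\alpha)+\eta_n. \tag{1}$$
Here $\mathfrak R$ is decoder risk, and the square root bounds the spectral slack at an optimal augmentation $b^\star$. The other terms are score-estimation, sampling, and optimization errors. More data do not reduce the slack. In that paper's oscillatory example, the exact certificate prefers a record with risk $0.5$ to one with risk $0.00125$. The term $\rho_n$ is left without a rate.

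I use derivatives across fibers to build a different certificate. Its slack is set by a resolution that the analyst chooses. Function values estimate its coarse part. Derivatives estimate its fine part, down to scales at which most cells contain no observation.

Theorem 1 gives the resulting oracle inequality. It assumes a known state distribution, a bounded target, regular record densities, conditional means with $s$ bounded derivatives, and bounded scores for their derivatives of order $r$. With unbiased scores, regret is of order
$$\delta_n(t)=\sqrt{\frac tn}+\Big(\frac t{n^2}\Big)^{2s/\{D+4(s-r)\}}, \tag{2}$$
where $D$ is the dimension of the whole record and $t$ measures class complexity. Score bias enters with the multiplier $n^{-2r/D}$. No spectral gap, compact resolvent, or attained optimum is required. These assumptions are not nested with those of (1). Proposition 3 therefore shows separately that regret can be driven to zero, without a rate, for any square-integrable target and any measurable class.

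Theorem 2 constructs classes on which (2) is unavoidable, including its dependence on $t$. For a fixed number of candidates, root-$n$ selection is possible in the worst case exactly when $D\le4(s+r)$. Above that threshold, the term $\rho_n$ in (1) is itself at least of order (2) in the worst case. Theorem 3 treats a constant supplied record. It shows that choosing states adaptively, and observing derivatives of every order, improves the second term for $r=s$ by at most a logarithmic factor in the worst case.

**Related literature.** Gradient-based dimension reduction minimizes Poincaré bounds (Zahm et al. 2020; Bigoni et al. 2022; Verdière, Prieur, and Zahm 2025) or surrogates for them (Nouy and Pasco 2025; Pasco and Nouy 2026). Constantine et al. (2017) show that oscillation can mislead this criterion. The guarantees below concern decoder risk itself.

Explained variance is a quadratic functional. With function values alone, the exponent $4s/(D+4s)$ is classical (Bickel and Ritov 1988; Birgé and Massart 1995; Robins et al. 2008). Devroye et al. (2018) and Da Veiga et al. (2023) give estimators from a single sample. I do not claim that exponent as new. The exponent in (2) is the one suggested by quadratic functionals in inverse problems (Butucea and Meziani 2011), with degree of ill-posedness $-r$. Hall and Yatchew (2007) and Dai and Chien (2017) use derivative data to estimate the regression function. The contribution here is the sharp selection regret over nonlinear classes, jointly in derivative order and class size, and its extension to adaptive designs.

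Several devices are borrowed. The derivative score is a version of the mean-force identity (Ciccotti, Lelièvre, and Vanden-Eijnden 2008). The certificate uses piecewise-polynomial wavelets (Alpert 1993) and averaged Taylor expansions (Dupont and Scott 1980). Pairing observations within small cells appears in Robins et al. (2008). Theorem 2 uses Assouad's (1983) method. Theorem 3 adapts collision arguments for multiple discrete logarithms (Yun 2015; Hhan 2024).

Section 2 states the problem, Section 3 constructs the certificate, Section 4 gives the selection rule, and Section 5 proves the lower bounds.

## 2. Records, targets, and derivative data

### 2.1. The selection problem

The state $S$ has law $\mu$ on a subset of $\mathbb R^K$. The weighted target $F\in L^2(\mu)$ takes values in a Euclidean space. A supplied map $q$ has $D-d$ coordinates, and each augmentation $b$ in a nonempty class $\mathfrak B$ has $d\ge1$. Write $Z_b=(q,b)(S)$, let $\nu_b$ be its law, and put $m_b(z)=\mathbb E[F(S)\mid Z_b=z]$. Define
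$$\mathfrak R(b)=\mathbb E\|F(S)-m_b(Z_b)\|^2,\qquad \mathfrak R^\star=\inf_{b\in\mathfrak B}\mathfrak R(b).$$
The regret of a choice $\widehat b$ is $\mathfrak R(\widehat b)-\mathfrak R^\star$. Rescaling a record leaves its risk unchanged.

As in Xon (2026), $\mu$, $q$, and $\mathfrak B$ belong to a contract fixed in advance. Integrals that do not involve $F$ are treated as known. The data are $n$ independent draws from $\mu$, with $F$ and its derivatives up to order $r$ at each draw.

### 2.2. Regular records

Fix integers $s\ge1$ and $0\le r\le s$. Let $Q=[0,1)^D$, and let $\mathcal P_j$ be its partition into cubes of side $2^{-j}$. Let $j_0$ be the largest integer with $2^{j_0D}\le n$, so that $2^{-j_0}<2n^{-1/D}$.

**ASSUMPTION 1 (Regular records).** *The target satisfies $\|F\|\le M$, and every $b\in\mathfrak B$ satisfies the following.*

*(a) $\nu_b(Q)\ge1-n^{-1/2}$. On $Q$, $\nu_b$ has a positive density that varies by at most a factor $\kappa$ within each cell of $\mathcal P_{j_0}$.*

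*(b) On $Q$, $m_b$ agrees with a $C^s$ function on the closed cube whose partial derivatives of order at most $s$ are bounded in norm by $M$.*

*(c) For each multi-index $|\beta|=r$, a score $G_{b,\beta}(S)$ with $\|G_{b,\beta}\|\le M$ can be computed from the evaluation at $S$. For $r=0$ the score is $F$.*

The score bias is
$$\rho=\sup_{b\in\mathfrak B}\sum_{|\beta|=r}\int_Q\big\|\mathbb E[G_{b,\beta}\mid Z_b=z]-\partial^\beta m_b(z)\big\|\,d\nu_b(z).$$
It vanishes when $r=0$. Scores may be fitted on an independent sample, in which case all statements are conditional on that sample. The constants $C,c>0$ depend only on $(D,s,\kappa)$ and may change from line to line.

### 2.3. Unbiased derivative scores

**PROPOSITION 1 (Derivatives of the best decoder).** *Suppose that on $\{Z_b\in Q\}$ the state is $S=\Phi(Z_b,U)$, where $U$ is a known function of the state. Let $U$ have conditional density $w(u\mid z)>0$ relative to a fixed measure, with $\int\sup_zw(u\mid z)\,du<\infty$. Suppose $F$ is $C^s$, and $\Phi$ and $w$ are $C^s$ in $z$ on the closed cube. Suppose*
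$$G_{b,\beta}=w^{-1}\,\partial_z^\beta\{w\cdot F\circ\Phi\}$$
*is bounded by $M$ for all $|\beta|\le s$. Then parts (b) and (c) of Assumption 1 hold for $b$, and the scores are unbiased.*

PROOF. Differentiate $m_b(z)=\int F(\Phi(z,u))w(u\mid z)\,du$ under the integral. The derivatives are dominated by $M\sup_zw(u\mid z)$, so $\partial^\beta m_b(z)=\mathbb E[G_{b,\beta}\mid Z_b=z]$. By the chain rule, $G_{b,\beta}$ involves only derivatives of $F$ of order at most $|\beta|$ at $S$. □

For $r=1$, the $a$th score is $DF\,\partial_a\Phi+F\,\partial_a\log w$. The proposition covers records defined as leading coordinates of a diffeomorphism, whenever the stated bounds hold. The variable $U$ may include discrete types, so fibers need not be connected.

## 3. A certificate on the record space

### 3.1. Resolution and slack

Fix $b$ and suppress it. Consider the functions that vanish outside $Q$ and are polynomials of degree less than $s$ on each cell of $\mathcal P_j$. Let $\Pi_j$ be the orthogonal projection onto this space in $L^2(\nu)$, applied componentwise. The risk of the best such decoder is
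$$\mathfrak C_j=\mathbb E\|F\|^2-\|\Pi_jm\|_\nu^2=\mathfrak R+\|m-\Pi_jm\|_\nu^2.$$
Taylor expansion on each cell and Assumption 1 give
$$0\le\mathfrak C_j-\mathfrak R\le CM^2\big(2^{-2sj}+n^{-1/2}\big). \tag{3}$$
Thus $\mathfrak C_j$ is a certificate whose slack is controlled by $j$.

### 3.2. The derivative form

For a vector score $Y$ and a finite family $\mathcal A$ of disjoint events, define
$$\mathcal E(Y,\mathcal A)=\sum_{A\in\mathcal A}\Pr(A)\,\|\mathbb E[Y\mid A]\|^2.$$
Null events are omitted. A cell is identified with the event that $Z$ lies in it.

**PROPOSITION 2 (Derivative form of the certificate).** *Under Assumption 1, there are scores $V$ and $Y_j$, $j\ge j_0$, each computable from one evaluation, with $\|V\|\le CM$ and $\|Y_j\|\le CM2^{-jr}$. For every $J\ge j_0$, they satisfy*
$$\Big|\|\Pi_Jm\|_\nu^2-\mathcal E(V,\mathcal P_{j_0})-\sum_{j=j_0}^{J-1}\mathcal E(Y_j,\mathcal P_j)\Big|\le CM\rho\,n^{-2r/D}. \tag{4}$$

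PROOF. Let $A\in\mathcal P_j$ with $j\ge j_0$, and write $\nu_A=\nu(\cdot\mid A)$. Its Lebesgue density lies between $1/(\kappa|A|)$ and $\kappa/|A|$. Suppose a function has unit norm in $L^2(\nu_A)$ and is a polynomial of degree less than $s$ on each of the $2^D$ children of $A$. Rescaling and equivalence of norms in finite dimension show that it is bounded by $C$.

For $A\in\mathcal P_{j_0}$, choose an orthonormal basis $\{\phi\}$ in $L^2(\nu_A)$ of the polynomials of degree less than $s$. On $A$, let $V$ stack the vectors $\phi(Z)F(S)$. Parseval's identity gives $\mathcal E(V,\mathcal P_{j_0})=\|\Pi_{j_0}m\|_\nu^2$.

For $A\in\mathcal P_j$, consider the piecewise polynomials on its children that are orthogonal to all polynomials of degree less than $s$ on $A$. Choose an orthonormal basis $\{\psi\}$ of this space. It has at most $C$ elements, and
$$\|\Pi_{j+1}m\|_\nu^2-\|\Pi_jm\|_\nu^2=\sum_{A\in\mathcal P_j}\nu(A)\sum_\psi\Big\|\int\psi m\,d\nu_A\Big\|^2. \tag{5}$$
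If $r=0$, let $Y_j$ stack $\psi(Z)F(S)$. Then (4) holds with zero error.

Suppose $r\ge1$. Draw $y$ uniformly on $A$ and $z$ independently from $\nu_A$, and put $x_\tau=(1-\tau)y+\tau z$. The Taylor polynomial of $m$ at $y$ of degree $r-1$ is orthogonal to $\psi$. The integral form of the remainder therefore gives
$$\int\psi m\,d\nu_A=\sum_{|\beta|=r}\int\partial^\beta m\,d\Lambda_\beta,$$
where $\Lambda_\beta$ is the signed measure
$$\Lambda_\beta(E)=\frac r{\beta!}\int_0^1(1-\tau)^{r-1}\,\mathbb E\big[\psi(z)(z-y)^\beta\mathbf 1\{x_\tau\in E\}\big]\,d\tau.$$
The point $x_\tau$ lies in $A$. One of $\tau$ and $1-\tau$ is at least $1/2$. Conditioning on the point with the smaller coefficient shows that $x_\tau$ has Lebesgue density at most $2^D\kappa/|A|$. Hence $|\Lambda_\beta(E)|\le C2^{-jr}\nu_A(E)$.

It follows that $\Lambda_\beta$ has a density $k_{\psi,\beta}$ relative to $\nu_A$, bounded by $C2^{-jr}$. This density does not depend on $F$. On $A$, let $Y_j$ stack the vectors $\sum_\beta k_{\psi,\beta}(Z)G_\beta(S)$.

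Let $Y_j^\circ$ be the same score with $\partial^\beta m(Z)$ in place of $G_\beta$. Then $\mathcal E(Y_j^\circ,\mathcal P_j)$ equals (5). Both scores are bounded by $CM2^{-jr}$, and
$$\sum_{A\in\mathcal P_j}\nu(A)\,\|\mathbb E[Y_j-Y_j^\circ\mid A]\|\le C\rho2^{-jr}.$$
Their values of $\mathcal E$ differ by at most $CM\rho2^{-2jr}$. Summing over $j\ge j_0$ proves (4). □

The factor $2^{-jr}$ is the gain from derivative data. A value-based score for the same coefficient would be of order $M$ at every scale.

### 3.3. Paired scores

The next lemma allows far more cells than observations. Its exponential tail delivers the sharp dependence on class size.

**LEMMA 1 (Paired-score estimate).** *Observe a Poisson number, with mean $n/2$, of independent states. Let $\mathcal A$ contain at most $H$ disjoint events of known probability, and let $\|Y\|\le\gamma$. For each $u>0$ there is a randomized statistic $\widehat{\mathcal E}$ such that, with probability at least $1-2e^{-u}$,*
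$$|\widehat{\mathcal E}-\mathcal E(Y,\mathcal A)|\le C\gamma^2\,\frac{\sqrt{u(n+H)}+u}{n}.$$

PROOF. Put $\lambda_A=n\Pr(A)/2$, and discard the cells with $\lambda_A<\sqrt{u/H}$. They contribute at most $2\gamma^2\sqrt{uH}/n$ to $\mathcal E$.

Within each remaining cell, assign the observations independently and uniformly to $\lceil\lambda_A\rceil$ bins. By Poisson splitting, the bins are independent. There are at most $H+n/2$ of them. A bin in $A$ has a Poisson count with mean
$$\ell=\lambda_A/\lceil\lambda_A\rceil,\qquad \min\{1/2,\sqrt{u/H}\}\le\ell\le1.$$
If the bin holds exactly two observations, with scores $Y'$ and $Y''$, set
$$X=\frac{4e^\ell}{n\ell}\langle Y',Y''\rangle.$$
Otherwise set $X=0$. Let $\widehat{\mathcal E}$ be the sum of $X$ over all bins.

The count equals two with probability $e^{-\ell}\ell^2/2$. Therefore
$$\mathbb EX=\frac{2\ell}n\|\mathbb E[Y\mid A]\|^2,\qquad \mathbb EX^2\le\frac{8e\gamma^4}{n^2},\qquad |X|\le B:=\frac{4e\gamma^2}n\big(2+\sqrt{H/u}\big).$$
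The means over the bins of $A$ sum to $\Pr(A)\|\mathbb E[Y\mid A]\|^2$.

By Bernstein's inequality, a sum of independent terms bounded by $B$, with second moments totaling at most $v$, lies within $\sqrt{2vu}+Bu$ of its mean with probability at least $1-2e^{-u}$. Taking $v=8e\gamma^4(H+n/2)/n^2$ proves the lemma. □

## 4. Selection over the admissible class

### 4.1. The oracle inequality

Let $\mathfrak M\subseteq\mathfrak B$ be a menu of $N$ candidates such that every $b\in\mathfrak B$ has some $b'\in\mathfrak M$ with $\mathbb E\|Z_b-Z_{b'}\|\le n^{-1/2}$. A finite class can be its own menu. If the class is indexed by a subset of a ball of radius $D_\Xi$ in $\mathbb R^p$ and records are $L$-Lipschitz in the index, one can take $N\le(1+2LD_\Xi\sqrt n)^p$.

Fix $\alpha\in(0,1)$ and $t$ with $\log(8N/\alpha)\le t\le n/6$. The rule has four steps.

1. Put $h=(t/n^2)^{1/\{D+4(s-r)\}}$. If $D\le4s$, set $J=j_0$. Otherwise let $J$ be the smallest integer at least $j_0$ with $2^{-J}\le h$.
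2. Draw a Poisson variable $n'$ with mean $n/2$ and use the first $n'$ observations. If $n'>n$, return any menu member.
3. For each $b\in\mathfrak M$, apply Lemma 1 to $(V,\mathcal P_{j_0})$ with $u=t$. Apply it to $(Y_j,\mathcal P_j)$ with $u_j=t+J-j$ for $j_0\le j<J$. Call the sum of these estimates $\widehat{\mathcal E}(b)$.
4. Choose $\widehat b\in\mathfrak M$ maximizing $\widehat{\mathcal E}$ to within $\eta_n$.

**THEOREM 1 (Oracle inequality without slack).** *Under Assumption 1, put*
$$\varepsilon_n=C\big\{M^2\delta_n(t)+M\rho\,n^{-2r/D}\big\},$$
*with $\delta_n$ as in (2). With probability at least $1-\alpha$,*
$$\max_{b\in\mathfrak M}\big|\mathbb E\|F\|^2-\widehat{\mathcal E}(b)-\mathfrak R(b)\big|\le\varepsilon_n \tag{6}$$
*and*
$$0\le\mathfrak R(\widehat b)-\mathfrak R^\star\le3\varepsilon_n+\eta_n. \tag{7}$$
*The constant $C$ does not depend on the state dimension or the target dimension.*

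PROOF. Regard the data as the beginning of an infinite i.i.d. sequence. The Poisson Chernoff bound gives $\Pr(n'>n)\le e^{-n/6}\le e^{-t}$. For one candidate, the applications of Lemma 1 fail with total probability at most $2e^{-t}\sum_{k\ge0}e^{-k}\le4e^{-t}$. All the estimates therefore hold, with $n'\le n$, outside an event of probability $(4N+1)e^{-t}\le\alpha$. Work outside that event.

The value term has at most $n$ cells. Since $t\le n$, its error is at most $CM^2\sqrt{t/n}$.

Derivative terms occur only when $J>j_0$. In that case $D>4s\ge4r$ and $2^{-(J-1)}>h\ge n^{-2}$. For $j_0\le j<J$ we then have $u_j\le Cn\le C2^{jD}$. By Lemma 1, the error at level $j$ is at most
$$CM^2\,2^{-2jr}\,\frac{\sqrt{u_j\,2^{jD}}}n.$$
Because $D/2-2r\ge1/2$ and $u_j\le t(1+J-j)$, these errors sum to at most
$$CM^2\frac{\sqrt t}n\,2^{(J-1)(D/2-2r)}\le CM^2\frac{\sqrt t}n\,h^{2r-D/2}=CM^2h^{2s}.$$
The equality uses $\sqrt t/n=h^{D/2+2(s-r)}$.

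If $D\le4s$, then $2^{-2sJ}\le4^sn^{-1/2}$. Otherwise $2^{-2sJ}\le h^{2s}$. Combining the sampling errors with (3) and (4) proves (6). Approximate maximization then gives
$$\mathfrak R(\widehat b)\le\min_{b\in\mathfrak M}\mathfrak R(b)+2\varepsilon_n+\eta_n.$$

It remains to compare the menu with the class. Take $b\in\mathfrak B$ and its neighbor $b'\in\mathfrak M$. Let $\widetilde m$ be $m_b$ composed with projection onto the closed cube. This decoder is bounded by $M$ and is $\sqrt DM$-Lipschitz. Hence
$$\mathfrak R(b')\le\mathbb E\|F-\widetilde m(Z_b)\|^2+4\sqrt DM^2n^{-1/2}\le\mathfrak R(b)+4(1+\sqrt D)M^2n^{-1/2}.$$
The last term is at most $\varepsilon_n$ when $C$ is large enough. Taking the infimum over $b$ proves (7). □

For $s=1$ and a fixed menu, function values give regret of order $n^{-1/2}+n^{-4/(D+4)}$. Unbiased gradient scores give $n^{-1/2}+n^{-4/D}$. At $D=8$, gradients improve the rate from $n^{-1/3}$ to $n^{-1/2}$.

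Given a numerical bound $\varepsilon_n$ for (6), the rule can also be combined with any other menu choice $\widetilde b$, such as the Poincaré-certificate minimizer. Keep $\widetilde b$ unless $\widehat{\mathcal E}(\widehat b)-\widehat{\mathcal E}(\widetilde b)>2\varepsilon_n$, and otherwise switch to $\widehat b$. On the event (6), the resulting risk is at most $\min\{\mathfrak R(\widetilde b),\mathfrak R(\widehat b)+4\varepsilon_n\}$. A small spectral slack, when present, is therefore not given up.

### 4.2. Gaussian states and linear records

**COROLLARY 1 (Linear augmentations).** *Let $S\sim N(0,I_K)$, let $q$ be linear, and let $\mathfrak B$ contain all linear augmentations for which $(q,b)$ has rank $D$. Suppose $F$ is $C^s$, and $F$ and its derivatives up to order $s$ have operator norm at most $B$. If $t=dK\log(1+2\sqrt{dn})+\log(8/\alpha)\le n/6$, the rule has regret at most*
$$CB^2(\log n)^s\,\delta_n(t)+\eta_n$$
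*with probability at least $1-\alpha$. Here $C$ depends only on $(D,s)$.*

PROOF. Each record is equivalent to $AS$, where $A$ has orthonormal rows and only its last $d$ rows vary. Put $R^2=2\log(2D\sqrt n)$ and $Z=AS/(2R)+\tfrac12\mathbf 1$. Then $\Pr(Z\notin Q)\le n^{-1/2}$. Within a cell of $\mathcal P_{j_0}$, the log density varies by at most $4DR^2n^{-1/D}$, which is bounded in $n$.

The variable $U=(I-A'A)S$ is independent of $Z$. Proposition 1 therefore applies with $w=1$ and $M=(2R)^sB$. Finally, $\mathbb E\|AS-\widetilde AS\|\le\|A-\widetilde A\|_{\mathrm F}$, and the free rows lie in a ball of radius $\sqrt d$ in $\mathbb R^{dK}$. This gives a menu with $N\le(1+2\sqrt{dn})^{dK}$. □

### 4.3. Records without regularity

Assumption 1 is needed only for the rate. The following complement is in the tradition of universal consistency (Stone 1977).

**PROPOSITION 3 (Vanishing regret).** *For any known $\mu$ and any nonempty class of Borel augmentations, there is a rule using only function values whose regret tends to zero in probability for every $F\in L^2(\mu)$.*

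PROOF. Choose a sequence $b_1,b_2,\ldots$ that is dense in $\mathfrak B$ for convergence in $\mu$-probability. Bounded continuous decoders are dense in each $L^2(\nu_b)$. Hence $\mathfrak R$ is an infimum of functionals continuous for this convergence, and $\inf_k\mathfrak R(b_k)=\mathfrak R^\star$.

Take nested partitions of $\mathbb R^D$ that generate the Borel sets, the $n$th having at most $n$ cells. For each $k\le n$, apply Lemma 1 with $Y=F\mathbf 1\{\|F\|\le n^{1/8}\}$ and $u=2\log n$, using step 2 above. Select the largest estimate.

Sampling and truncation errors vanish in probability, uniformly in $k\le n$. The rule therefore minimizes the risk of the cellwise conditional mean up to $o_P(1)$. That risk is at least $\mathfrak R(b_k)$. For each fixed $k$, it converges to $\mathfrak R(b_k)$ by martingale convergence. □

## 5. Limits of selection

Throughout this section, $\varphi$ is a fixed nonzero smooth function with compact support in $(0,1)^D$. Its derivatives of order at most $s$, including $\varphi$ itself, are bounded by $1/2$. A type $k\in\{0,\ldots,T\}$ equals $0$ with probability $1/2$ and each other value with probability $1/(2T)$.

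### 5.1. Independent evaluations

**THEOREM 2 (Matching lower bound).** *Fix $1\le d\le D$, $s\ge1$, and $0\le r\le s$. For all integers $1\le T\le n$, there is a contract with $2^T$ candidates and the following property. For every possibly randomized rule based on $n$ independent evaluations with derivatives up to order $r$, some scalar target satisfies Assumption 1 with $M=\kappa=1$ and $\rho=0$, and*
$$\Pr\{\mathfrak R(\widehat b)-\mathfrak R^\star\ge c\,\delta_n(T)\}\ge1/6.$$

PROOF. *The contract.* The state is $(x,k,u,\xi)$, with independent components. Here $x$ is uniform on $(0,1)^D$, $k$ is the type, $u$ is uniform on $\{1,\ldots,8n^2\}$, and $\xi$ is a fair sign. The state space is a finite disjoint union of cubes.

Let $\iota$ replace $x_D$ by $1-x_D$. For $\eta\in\{\pm1\}^T$, with $\eta_0=1$, the record is $x$ if $\eta_k=1$ and $\iota x$ if $\eta_k=-1$. Its first $D-d$ coordinates form $q$. Every record is uniform and independent of $(k,u,\xi)$.

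*The targets.* Let $1/h$ be an even integer. The grid cubes of side $h$ form mirror pairs under $\iota$. For each pair $p$, place a copy of $\varphi$, with its argument rescaled, on one cube. Subtract its mirror image and call the result $\varphi_p$. Then $\varphi_p\circ\iota=-\varphi_p$.

For signs $\sigma_p$ and $\theta\in\{\pm1\}^T$, with $\theta_0=1$, define
$$F(x,k,u,\xi)=a_k\theta_kh^s\sum_p\sigma_p\varphi_p(x)+\xi P_u(x).$$
Here $a_0=a$ and $a_k=a\lambda$ for $k\ge1$, with $a,\lambda\in(0,1]$.

Each $P_u$ is a polynomial of degree at most $r$. Their coefficient vectors are drawn independently from a fixed symmetric density $g$ with a Lipschitz square root. The support of $g$ is small enough that all derivatives of $P_u$ on the cube are bounded by $1/2$. Every realized target then has derivatives up to order $s$ bounded by one. Proposition 1, with $U=(k,u,\xi)$, verifies Assumption 1.

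Let $f$ be the fraction of coordinates on which $\eta$ and $\theta$ differ. Averaging over $\xi$ removes $P_u$, so
$$m_\eta(z)=\tfrac a2\{1+\lambda(1-2f)\}\,h^s\sum_p\sigma_p\varphi_p(z).$$
The sum over $p$ has squared norm $\|\varphi\|_2^2$. Thus $\theta$ is optimal, and
$$\mathfrak R(\eta)-\mathfrak R^\star\ge a^2\|\varphi\|_2^2\,h^{2s}\lambda f. \tag{8}$$

*The observations.* Draw $\theta$ uniformly. Given the sampled states, observation $i$ is equivalent to the coefficient vector of the degree-$r$ Taylor polynomial of $F$ at $x_i$. This vector is
$$y_i=\sigma_{p_i}\theta_{k_i}v_i+\omega_i,\qquad\|v_i\|\le Ca_{k_i}h^{s-r},$$
where $p_i$ is the pair containing $x_i$ and $v_i$ is known.

If the labels $u_i$ are distinct, the $\omega_i$ are independent with density $g$. A label repeats with probability at most $1/16$. We may therefore analyze the experiment with independent $\omega_i$, at a cost of $1/16$ in total variation.

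Write $g_i^\pm=g(\cdot\mp v_i)=\bar g_i(1\pm\ell_i)$, where $\bar g_i=(g_i^++g_i^-)/2$. Under $\bar g_i$, the variable $\ell_i$ has mean zero and second moment
$$e_i=\int\frac{(g_i^+-g_i^-)^2}{2(g_i^++g_i^-)}\le\int\Big(\sqrt{g_i^+}-\sqrt{g_i^-}\Big)^2\le C\|v_i\|^2.$$
Let $I$ be the mutual information between $\theta$ and the data. It is at most the expected Kullback–Leibler divergence of the law of $(y_i)$, given $\theta$ and the states, from any reference law free of $\theta$. Each such divergence is at most the logarithm of the second moment of the likelihood ratio under the reference law.

*The nonparametric term.* Set $\lambda=1$ and draw the $\sigma_p$ as independent fair signs. Let $1/h$ be the smallest even integer with $h^{D+4(s-r)}\le T/n^2$. Relative to $\prod_i\bar g_i$, the likelihood ratio averaged over $\sigma$ is
$$\sum_W\prod_{i\in W}\theta_{k_i}\ell_i(y_i).$$
The sum runs over index sets $W$ with an even number of observations in every mirror pair. Its terms are orthogonal, and each $W$ splits into couples $i<j$ with $p_i=p_j$. The second moment is therefore at most $\prod_{i<j:\,p_i=p_j}(1+e_ie_j)$. Since $\Pr(p_i=p_j)=2h^D$,
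$$I\le Ca^4n^2h^{D+4(s-r)}\le Ca^4T.$$
In this case $h^{2s}\lambda\ge c(T/n^2)^{2s/\{D+4(s-r)\}}$.

*The parametric term.* Set $h=1/2$, all $\sigma_p=1$, and $\lambda=\sqrt{T/n}$. As the reference, use the true law for type-$0$ observations and $\bar g_i$ for the others. Then
$$I\le\mathbb E\sum_{i:\,k_i\ge1}\log(1+e_i)\le Ca^2T.$$
In this case $h^{2s}\lambda\ge c\sqrt{T/n}$.

*Conclusion.* Choose $a$ small enough that $I\le T/128$ in both cases. The coordinates of $\theta$ are independent, so their separate mutual informations with the data sum to at most $I$. Pinsker's inequality and concavity show that the rule's error fraction satisfies
$$\mathbb Ef\ge\frac12-\sqrt{\frac I{2T}}-\frac1{16}\ge\frac38.$$
Hence $\Pr(f\ge1/4)\ge1/6$. Some realization of the target attains this probability. Use the case with the larger term of $\delta_n(T)$ and apply (8). □

Take $\alpha=1/10$ and $t=\log(80N)\le n/6$ in Theorem 1. The two theorems then show that worst-case regret over $N\ge2$ candidates with unbiased scores has exact order $M^2\delta_n(\log N)$.

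### 5.2. The first-stage term

Append to the state in Theorem 2 an independent uniform coordinate on $(0,1)$, used by neither the target nor the records. Each fiber is now a finite union of intervals, and $F$ is constant on each interval. The hypotheses behind (1) hold with $\mathfrak D=0$ and ideal scores $(F-m_\eta)^2\le4$.

Fix $T$ and suppose $D>4(s+r)$. Then $a_n(1/12)=O(\sqrt{\log n/n})$, which is negligible relative to $\delta_n(T)$. Take any estimator of the certificate scores from these data, and apply (1) and Theorem 2 to its exact minimizer. For large $n$ and some target,
$$\rho_n\ge c\,n^{-4s/\{D+4(s-r)\}}$$
with probability at least $1/12$. The second term of (2) is thus present in (1) in the worst case, even when the slack is zero.

### 5.3. Adaptive evaluations

An analyst who can solve the model at any state might try to improve on random sampling. The next result limits the gain.

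**THEOREM 3 (Lower bound for adaptive designs).** *Let $q$ be constant, so that $d=D$. For all integers $1\le T\le n$, there is a contract with $N$ candidates, $\log N\le CT\log(en)$, and the following property. For every possibly randomized rule that chooses $n$ states adaptively and observes all derivatives there, some scalar target satisfies Assumption 1 with $r=s$, $M=\kappa=1$, and $\rho=0$, and*
$$\Pr\big\{\mathfrak R(\widehat b)-\mathfrak R^\star\ge c\,(T/n^2)^{2s/D}\big\}\ge1/2.$$

PROOF. *Construction.* Put $L=\lceil(256n^2/T)^{1/D}\rceil$, $\mathbb G=(\mathbb Z/L\mathbb Z)^D$, and $H=L^D\ge256$. The state is $(x,k)$, with $x$ uniform on the $D$-torus and independent of the type $k$. For $\eta\in\mathbb G^T$, with $\eta_0=0$, the record is $x+\eta_k/L$ modulo one, read in $Q$. Thus $N=H^T$.

Draw $\theta\in\mathbb G^T$ uniformly, set $\theta_0=0$, and draw independent fair signs $\sigma_p$ for $p\in\mathbb G$. Let $\chi$ be the periodic function equal to $\sigma_p\varphi(Lx-p)$ on grid cell $p$. Define
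$$F(x,k)=L^{-s}\chi(x+\theta_k/L).$$
Assumption 1 holds with the unbiased scores $\partial^\beta F$.

*Risk.* Let $w_p$ be the probability of the types with $\theta_k-\eta_k=p$. Put $\Delta=L^{-2s}\|\varphi\|_2^2$ and $\varrho(p)=H^{-1}\sum_{p'}\sigma_{p'}\sigma_{p'+p}$. Since $m_\eta(z)=L^{-s}\sum_pw_p\chi(z+p/L)$,
$$\mathfrak R(\eta)=\Delta\sum_{p,p'}w_pw_{p'}\{1-\varrho(p-p')\},\qquad\mathfrak R(\theta)=0.$$
For $p\ne0$, $\varrho(p)$ has mean zero, and changing one sign moves it by at most $4/H$. The bounded-differences inequality gives $\Pr\{\varrho(p)>1/2\}\le e^{-H/32}$. So $\varrho\le1/2$ away from zero, except with probability $He^{-H/32}\le1/4$.

On that event, $\mathfrak R(\eta)\ge\Delta w_0(1-w_0)$. If $\eta$ agrees with $\theta$ in fewer than $T/2$ coordinates, then $w_0\in[1/2,3/4]$ and the regret is at least $3\Delta/16$. It now suffices to show that the output $\widehat\eta$ has $T/2$ or more agreements with probability at most $1/4$.

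*Collisions.* Fix the rule's own randomness. An evaluation in cell $p$ at type $k$ reveals at most the sign at the address $p+\theta_k$. Call this the query $(p,k)$. After the rule stops, append the queries $(0,k)$ and $(\widehat\eta_k,0)$ for each $k\ge1$. These two share an address exactly when $\widehat\eta_k=\theta_k$. There are at most $3n$ queries in all.

The answers can be generated from fair signs $\varsigma_1,\varsigma_2,\ldots$ independent of $\theta$. Query $i$ receives $\varsigma_i$ if its address is new and the earlier answer otherwise. Condition on these signs.

Grow a forest on the types as follows. When query $i$ repeats an address first used by query $j$, and their types lie in different trees, join the two types and record $(i,j)$. This edge determines $\theta_{k_i}-\theta_{k_j}=p_j-p_i$. Queries that share an address end up with their types in one tree. Hence $T/2$ agreements require at least $\ell=\lceil T/2\rceil$ edges.

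The first $\ell$ recorded pairs determine all queries up to the last of them, without knowledge of $\theta$. To see this, reconstruct the queries in order. Each query is determined by the earlier answers. If $(i,j)$ is recorded, answer $i$ equals answer $j$. Otherwise, the known differences within the tree of $k_i$ show whether an earlier query in that tree has the same address. If one does, copy its answer. If none does, the address is new and the answer is $\varsigma_i$.

A given list of $\ell$ pairs can therefore occur only if $\theta$ satisfies $\ell$ fixed difference equations along a forest. This has probability $H^{-\ell}$. There are at most $9n^2/2$ possible pairs, and so at most $\{9en^2/(2\ell)\}^\ell$ lists. The probability of $\ell$ or more edges is at most
$$\Big(\frac{9en^2}{TH}\Big)^\ell\le\frac14.$$
Since $\Delta\ge c(T/n^2)^{2s/D}$, averaging over targets proves the theorem. □

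For fixed $T$ and $D>8s$, Theorem 1 with $r=s$ gives regret $O\{(\log n/n^2)^{2s/D}\}$ on this class. Random sampling is then within a factor of order $(\log n)^{2s/D}$ of the best adaptive design.

## 6. Conclusion

Spectral slack comes from the choice of certificate. With a known state distribution, it can be removed for every square-integrable target. For regular records with unbiased derivative scores, the remaining worst-case regret has exact order (2), and each derivative order offsets four record coordinates.

The rule searches a finite menu, and I make no claim about its running time. The lower bounds concern worst-case contracts, so a particular class may permit faster selection. Theorem 3 leaves a logarithmic gap, and it does not cover designs that hold a nontrivial supplied record fixed across evaluations.

## References

Alpert, Bradley K. 1993. "A Class of Bases in $L^2$ for the Sparse Representation of Integral Operators." *SIAM Journal on Mathematical Analysis* 24(1):246–262.

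Assouad, Patrice. 1983. "Deux remarques sur l'estimation." *Comptes Rendus de l'Académie des Sciences, Série I* 296:1021–1024.

Bickel, Peter J., and Ya'acov Ritov. 1988. "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates." *Sankhyā A* 50(3):381–393.

Bigoni, Daniele, Youssef Marzouk, Clémentine Prieur, and Olivier Zahm. 2022. "Nonlinear Dimension Reduction for Surrogate Modeling Using Gradient Information." *Information and Inference* 11(4):1597–1639.

Birgé, Lucien, and Pascal Massart. 1995. "Estimation of Integral Functionals of a Density." *Annals of Statistics* 23(1):11–29.

Butucea, Cristina, and Katia Meziani. 2011. "Quadratic Functional Estimation in Inverse Problems." *Statistical Methodology* 8(1):31–41.

Ciccotti, Giovanni, Tony Lelièvre, and Eric Vanden-Eijnden. 2008. "Projection of Diffusions on Submanifolds: Application to Mean Force Computation." *Communications on Pure and Applied Mathematics* 61(3):371–408.

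Constantine, Paul G., Armin Eftekhari, Jeffrey Hokanson, and Rachel A. Ward. 2017. "A Near-Stationary Subspace for Ridge Approximation." *Computer Methods in Applied Mechanics and Engineering* 326:402–421.

Da Veiga, Sébastien, Fabrice Gamboa, Thierry Klein, Agnès Lagnoux, and Clémentine Prieur. 2023. "New Estimation of Sobol' Indices Using Kernels." arXiv:2303.17832.

Dai, Xiaowu, and Peter Chien. 2017. "Minimax Optimal Rates of Estimation in Functional ANOVA Models with Derivatives." arXiv:1706.00850.

Devroye, Luc, László Györfi, Gábor Lugosi, and Harro Walk. 2018. "A Nearest Neighbor Estimate of the Residual Variance." *Electronic Journal of Statistics* 12(1):1752–1778.

Dupont, Todd, and Ridgway Scott. 1980. "Polynomial Approximation of Functions in Sobolev Spaces." *Mathematics of Computation* 34(150):441–463.

Hall, Peter, and Adonis Yatchew. 2007. "Nonparametric Estimation When Data on Derivatives Are Available." *Annals of Statistics* 35(1):300–323.

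Hhan, Minki. 2024. "A New Approach to Generic Lower Bounds: Classical/Quantum MDL, Quantum Factoring, and More." Cryptology ePrint Archive 2024/268.

Nouy, Anthony, and Alexandre Pasco. 2025. "Surrogate to Poincaré Inequalities on Manifolds for Dimension Reduction in Nonlinear Feature Spaces." arXiv:2505.01807.

Pasco, Alexandre, and Anthony Nouy. 2026. "Gradient-Based Collective and Structured Nonlinear Dimension Reduction with Quadratic Surrogates." arXiv:2602.01143.

Robins, James, Lingling Li, Eric Tchetgen, and Aad van der Vaart. 2008. "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals." arXiv:0805.3040.

Stone, Charles J. 1977. "Consistent Nonparametric Regression." *Annals of Statistics* 5(4):595–620.

Verdière, Romain, Clémentine Prieur, and Olivier Zahm. 2025. "Diffeomorphism-Based Feature Learning Using Poincaré Inequalities on Augmented Input Space." *Journal of Machine Learning Research* 26(139):1–31.

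Xon, Chae-Yeon. 2026. "Counterfactual Sufficiency: State Representation and Response Geometry." Working paper, Yonsei University.

Yun, Aaram. 2015. "Generic Hardness of the Multiple Discrete Logarithm Problem." In *Advances in Cryptology: EUROCRYPT 2015*, 817–836.

Zahm, Olivier, Paul G. Constantine, Clémentine Prieur, and Youssef M. Marzouk. 2020. "Gradient-Based Dimension Reduction of Multivariate Vector-Valued Functions." *SIAM Journal on Scientific Computing* 42(1):A534–A558.
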